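# Maximum dispersion problem for small sets and unbounded weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a deterministic additive approximation algorithm for choosing $s$ out of $n$ vertices so as to maximize the weight they span. The edge weights are arbitrary nonnegative numbers. The error is at most $\eta s$ times the Euclidean norm of the weights inside an optimal set, and the running time is $n^2\exp(O(\eta^{-2}\log^2(en/s)))$. For weights bounded by $K$ the error is at most $\eta Ks^2$, and for fixed $\eta$ the time is polynomial whenever $s\ge n2^{-O(\sqrt{\log n})}$. The same bounds hold under a matroid constraint of rank $s$. For metric weights the method gives a $(1-\eta)$-approximation in the same time. Under the Satisfiability Hypothesis, the exponent in the additive result is nearly optimal for partition matroids.

*Keywords:* Dispersion problem; Densest subgraph; Deterministic algorithm; Weak regularity; Matroid

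## 1. Introduction

Consider a graph $G=(V,E,\omega)$ on $n$ vertices with nonnegative real edge weights $\omega_{uv}$, where $\omega_{uv}=0$ if $u=v$ or $\{u,v\}\notin E$. For $S\subseteq V$ put
$$\operatorname{disp}(S)=\sum_{\{u,v\}\subseteq S}\omega_{uv},\qquad \|\omega\|_S=\Big(\sum_{\{u,v\}\subseteq S}\omega_{uv}^2\Big)^{1/2}.$$
Given $2\le s\le n$, the dispersion problem asks for a set of $s$ vertices that maximizes $\operatorname{disp}$. We allow the feasible sets to be the bases of any matroid of rank $s$ on $V$. The original problem is the case of the uniform matroid, in which every $s$-set is a base. We write $\mathrm{OPT}$ for the optimal value and $L=\ln(en/s)$.

For weights in $\{1,\dots,K\}$ and fixed $\eta$ and $K$, Czygrinow [12] obtained additive error $\eta n^2$ in deterministic time $O(n^{2.4})$. The hidden constant is of tower type. The weak regularity lemma of Frieze and Kannan [17] avoids the tower. Its deterministic versions, due to Fox, Lovász and Zhao [15] and Ivan and Vladu [21], take quadratic or nearly quadratic time for fixed accuracy. However, an $s$-set spans weight less than $Ks^2$, so the error that matters is $\eta Ks^2$. To reach it, these methods perform a search that is exponential in a power of $n/s$.

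A second line of work reaches error $\eta Ks^2$ in quasi-polynomial time. Barman [5] does so in time $n^{O(\eta^{-2}\log\Delta)}$ for unweighted graphs of maximum degree $\Delta$. Abboud et al. [3] treat bounded weights in time $n^{O(\eta^{-2}\log n)}$. For unweighted graphs containing an $s$-clique, Feige and Seltser [13] need time $n^{O(L/\eta)}$.

In this note we obtain quadratic dependence on $n$ together with quasi-polynomial dependence on $n/s$. We also remove the bound on the weights. Arithmetic operations, comparisons and independence queries to the matroid are counted at unit cost, and all implied constants in the upper bounds are absolute.

**Theorem 1.** *There is a deterministic algorithm which, given $0<\eta<1$, a graph on $n$ vertices with nonnegative weights, and a matroid of rank $s\ge2$ on its vertices, finds a base $S^*$ such that*
$$\operatorname{disp}(S^*)\ge \operatorname{disp}(S)-\eta s\|\omega\|_S\qquad\text{for every base } S. \tag{1}$$
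*It runs in time $n^2\exp(O(\eta^{-2}L^2))$. More precisely, if all degrees are at most $\Delta$, where $\Delta\ge1$, and $D=\min\{n/s,\Delta\}$, the time is*
$$n^2\,(en/s)^{O(\eta^{-2}\ln(eD))}.$$

The error in (1) does not depend on any weight outside $S$. If all weights are at most $K$, then $\|\omega\|_S\le Ks$ and $\|\omega\|_S^2\le K\operatorname{disp}(S)$. We obtain the following by applying the theorem with accuracy $\eta$, $\eta n^2/s^2$ and $\varepsilon\sqrt\rho$, respectively. (For accuracy at least $1$, any base satisfies (1).)

**Corollary 2.** *Let the weights lie in $[0,K]$ and let $0<\eta,\varepsilon,\rho<1$. One can find deterministically a base of value at least*

1. *$\mathrm{OPT}-\eta Ks^2$, in time $n^2\exp(O(\eta^{-2}L^2))$;*
2. *$\mathrm{OPT}-\eta Kn^2$, in time $n^2\,2^{O(\eta^{-2})}$;*
3. *$(1-\varepsilon)\mathrm{OPT}$, in time $n^2\exp(O(\varepsilon^{-2}\rho^{-1}L^2))$, provided that $\mathrm{OPT}\ge\rho Ks^2$.*

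Part 2 contains the theorem of [12]. For fixed $\eta$, part 1 takes polynomial time whenever $s\ge n2^{-O(\sqrt{\log n})}$. The earlier bounds known to us for general graphs are polynomial only when $s$ is bounded or $n/s$ is at most polylogarithmic.

Part 3 also applies to sparse graphs. For the uniform matroid and an unweighted graph with $\Omega(n^{1+a})$ edges, $0<a\le1$, averaging gives $\rho=\Omega(n^{a-1})$. Hence we get a $(1-\varepsilon)$-approximation for every $s$ in time $\exp(O(\varepsilon^{-2}n^{1-a}\log^2n))$. The scheme of Fotakis, Lampis and Paschos [14] takes time $\exp(O(\varepsilon^{-3}n^{1-a/3}\log n))$.

For $s=\Theta(n)$, our exponent $O(\eta^{-2})$ matches that of the randomized schemes for dense Max-Cut [22,25]. The exponent $O(\eta^{-2}\log^2q)$ is known for randomized approximation of dense constraint satisfaction with bounded weights and alphabet size $q$ [25], which corresponds to a partition matroid with $n/s=q$. Those running times, like the ones from weak regularity, are sums of a polynomial and an exponential term, while ours is a product. The difference is small, since $n^2T\le n^{2+\gamma}+T^{1+2/\gamma}$ for every $\gamma>0$.

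When the weights satisfy the triangle inequality, no density assumption is needed.

**Theorem 3.** *Let $\omega$ be a metric on $V$ and let $0<\varepsilon<1$. For any matroid of rank $s\ge 2$ on $V$, one can find deterministically a base of value at least $(1-\varepsilon)\mathrm{OPT}$ in time $n^2\exp(O(\varepsilon^{-2}L^2))$.*

For the uniform matroid this improves the time $n^{O(\varepsilon^{-4}\log n)}$ of [3]. For general matroids, the ratio $1/2$ is known for all metrics [2,6], and an approximation scheme is known for distances of negative type [10]. We know of no earlier quasi-polynomial scheme for all metrics and all matroids.

The Satisfiability Hypothesis (SH) of Stearns and Hunt asserts that, for every $\gamma>0$, satisfiability of CNF formulas of length $m$ cannot be decided in time $O(2^{m^{1-\gamma}})$. It is consistent with the recently announced subexponential algorithms for 3-SAT; see [23].

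**Proposition 4.** *Assume SH, and fix $0<\gamma<1$ and $t\ge0$. No deterministic algorithm achieves (1) in time $n^{O(1)}\exp(O((\eta^{-2}L^2)^{1-\gamma}))$, even for unweighted graphs, partition matroids and $1/\eta=\Theta(L^t)$.*

We do not prove this bound for the uniform matroid. For hardness in that case with constant $\eta$, see [7].

Our algorithm follows the outline of Arora, Karger and Karpinski [4] and Barman [5]: guess a sample of the optimal set, estimate all degrees into that set, and solve a convex program. We make two changes. First, we use a downward-biased estimate, in the manner of Catoni [9], and penalize only overestimates. This is why the weights outside $S$ do not enter the error. Second, we replace the $n^k$ samples of length $k$ by a list of $n(en/s)^{O(k)}$ samples that works for all $s$-sets at once. Weak regularity is used only to multiply matrices by vectors quickly, so the size of the decomposition never enters the exponent.

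Section 2 collects the tools and constructs the list. Theorem 1 is proved in Section 3, Theorem 3 in Section 4, and Proposition 4 in Section 5.

## 2. Regularity and sampling

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. The indicator vector of $S$ is $\mathbf 1_S$, and $\mathbf 1=\mathbf 1_V$. The positive part $y_+=\max\{y,0\}$ is applied to vectors coordinatewise. A bar denotes the average of a function over its domain.

**Theorem 5** (Fox, Lovász and Zhao [15, Theorem 2.1]). *Given $0<\xi<1$ and $A\in[-1,1]^{n\times n}$, one can find deterministically, in time $\xi^{-O(1)}n^2$, sets $X_i,Y_i$ and numbers $|\alpha_i|\le1$, for $1\le i\le q=O(\xi^{-16})$, such that*
$$\tilde A=\sum_{i=1}^q\alpha_i\mathbf 1_{X_i}\mathbf 1_{Y_i}^{\mathsf T}\qquad\text{satisfies}\qquad\|A-\tilde A\|\le\xi n.$$

The entries of $\tilde A$ have absolute value at most $q$. Both $\tilde A$ and $\tilde A^{\mathsf T}$ can be applied to a vector in time $O(qn)$.

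We also need the expanders of Margulis and Gabber–Galil (see [19, Section 8]). For every $m$ they give an explicit $8$-regular multigraph on $\mathbb Z_m^2$ whose nontrivial eigenvalues have absolute value at most $5\sqrt2$. Taking the pairs of endpoints of all walks of a suitable even length gives the following.

**Theorem 6.** *Let $|X|$ be a perfect square and $0<\lambda\le1/2$. In time $|X|\lambda^{-O(1)}$ one can list a multiset $Y$ of pairs from $X\times X$, whose size is a perfect square, such that for all $\Phi,\Psi:X\to\mathbb R$,*
$$\big|\mathbb E_{(x,y)\in Y}\Phi(x)\Psi(y)-\bar\Phi\,\bar\Psi\big|\le\lambda\|\Phi\|_\infty\|\Psi\|_\infty .$$

Our list of samples must behave like independent samples after conditioning on the rare event that all of them fall in $S$.

**Definition 7.** A multiset $\mathcal U$ of tuples from $V^k$ is an *$(s,k)$-sampler* if the following holds for every $S\subseteq V$ with $|S|=s$. Some member of $\mathcal U$ lies in $S^k$, and if $(u_1,\dots,u_k)$ is chosen uniformly among such members, then for all $g_1,\dots,g_k:S\to[1,3]$,
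$$e^{-1/k}\prod_{j=1}^k\bar g_j\le\mathbb E\prod_{j=1}^kg_j(u_j)\le e^{1/k}\prod_{j=1}^k\bar g_j .$$

We use the recursion of Impagliazzo, Nisan and Wigderson [20]. Since we track relative errors, the early levels can use expanders of much smaller degree than the late ones.

**Lemma 8.** *If $k$ is a power of two, an $(s,k)$-sampler can be listed deterministically in time $n(en/s)^{O(k)}$.*

**Proof.** Add dummy elements to $V$ to obtain a set $V'$ whose size $N\le4n$ is a perfect square. Put $H=3N/s$ and $\zeta=1/(2k^2)$. Let $\mathcal U_0=V'$. For $0\le i<\log_2k$, apply Theorem 6 to the members of $\mathcal U_i$, counted with multiplicity, with
$$\lambda_i=\tfrac14\zeta H^{-2^{i+1}}.$$
Concatenating the two tuples in each pair gives a multiset $\mathcal U_{i+1}$ of $2^{i+1}$-tuples. The size of the last multiset, and the time needed to list it, are at most
$$kN\prod_i\lambda_i^{-O(1)}=kN(8k^2)^{O(\log k)}H^{O(k)}=n(en/s)^{O(k)}.$$

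We claim that for any $2^i$ functions $\varphi_j:V'\to[0,H]$ with $\bar\varphi_j\ge1$,
$$\Big|\ln\mathbb E_{\mathcal U_i}\prod_j\varphi_j(u_j)-\sum_j\ln\bar\varphi_j\Big|\le(2^i-1)\zeta. \tag{2}$$
This is clear for $i=0$. Suppose that it holds for $i$. Given $2^{i+1}$ functions, let $\Phi$ and $\Psi$ be the products of the first and second halves, viewed as functions on $\mathcal U_i$. Both take values in $[0,H^{2^i}]$, and (2) gives $\bar\Phi\bar\Psi\ge e^{-k\zeta}\ge1/2$. By Theorem 6, the mean of the full product over $\mathcal U_{i+1}$ differs from $\bar\Phi\bar\Psi$ by at most $\zeta/4\le(\zeta/2)\bar\Phi\bar\Psi$. Their logarithms therefore differ by at most $\zeta$. The total error is at most $2(2^i-1)\zeta+\zeta=(2^{i+1}-1)\zeta$, which proves the claim.

Apply (2) at the last level to the functions that equal $(N/s)g_j$ on $S$ and vanish elsewhere. Their means are $\bar g_j\ge1$. Apply it again with every $g_j=1$. The second application shows that some tuple lies in $S^k$. The quotient of the two expectations is the conditional expectation in Definition 7, and its logarithm is within $2k\zeta=1/k$ of $\sum_j\ln\bar g_j$. Finally, discard the tuples that contain a dummy element. $\square$

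We use three standard facts about matroids. Given the elements in order of weight, the greedy algorithm finds a base of maximum weight with $n$ independence queries. The other two facts concern any two bases $B,B'$ [8].

- *Symmetric exchange.* For each $u\in B\setminus B'$ there is $v\in B'\setminus B$ such that $B-u+v$ and $B'-v+u$ are bases.
- *Bijective exchange.* There is a bijection $\pi:B\to B'$ such that $B-u+\pi(u)$ is a base for every $u\in B$.

Let $P$ be the convex hull of the indicator vectors of the bases. Every $x\in P$ satisfies $0\le x_v\le1$ and $\sum_vx_v=s$, and hence $\|x\|^2\le s$.

## 3. Algorithm

We first solve a normalized problem, from which Theorems 1 and 3 will both follow. Let $A$ be a symmetric matrix with entries in $[-\frac12,\frac12]$ and at most $\Delta$ nonzero entries in each column, where $\Delta\ge1$. Its diagonal need not vanish. Let $D=\min\{n/s,\Delta\}$, let $c\in\mathbb R^V$, and define
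$$f(x)=\langle c,x\rangle+\frac{x^{\mathsf T}Ax}{s^2}.$$

**Proposition 9.** *Given $A$, $c$ and $0<\delta\le 1/2$, one can find deterministically, in time $n^2(en/s)^{O(\delta^{-1}\ln(eD))}$, a base $S^*$ such that for every base $S$,*
$$f(\mathbf 1_{S^*})\ge f(\mathbf 1_S)-\frac1{s^2}\sum_{u,v\in S}A_{uv}^2-13\delta .$$

If $s\le1/\delta$, we can examine all $\binom ns\le(en/s)^{1/\delta}$ sets of size $s$. So assume that $s>1/\delta$.

**Algorithm**

1. Apply Theorem 5 with $\xi=\delta s/n$, so that $\|A-\tilde A\|\le\delta s$. Sort the vertices by $c_v$.
2. Choose a power of two $k$ with $\ln(eD)\le k\delta\le4\ln(eD)$, and list an $(s,k)$-sampler $\mathcal U$.
3. For each $(u_1,\dots,u_k)\in\mathcal U$, compute the vector $d$ with
$$d_v=\frac1k\sum_{j=1}^k\big(A_{vu_j}-A_{vu_j}^2\big),$$
and find $x\in P$ that maximizes, to within $2\delta$, the concave function
$$F_d(x)=\langle c,x\rangle+\frac{\langle d,x\rangle}s-\frac1{\delta s}\Big\|\Big(d-\frac{\tilde Ax}s-\delta\mathbf 1\Big)_+\Big\|^2 .$$
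4. Keep the pair $(d,x)$ with the largest value $F_d(x)$. Round $x$ to a base $S^*$ with $f(\mathbf 1_{S^*})\ge f(x)-1/s$.

Note that $1/k\le\delta$. Lemmas 10 and 11 compare $F_d$ with $f$. Lemmas 12 and 13 show how to carry out Steps 3 and 4.

**Lemma 10.** *For every $d\in\mathbb R^V$ and $x\in P$ we have $f(x)\ge F_d(x)-3\delta$.*

**Proof.** Put $y=d-\tilde Ax/s$. Every real $t$ satisfies $t\le2\delta+(t-\delta)_+^2/\delta$. Since $0\le x_v\le1$ and $\sum_v x_v=s$, it follows that
$$\frac{x^{\mathsf T}\tilde Ax}{s^2}=\frac{\langle d,x\rangle}s-\frac{\langle y,x\rangle}s\ge\frac{\langle d,x\rangle}s-2\delta-\frac{\|(y-\delta\mathbf 1)_+\|^2}{\delta s}.$$
It remains to note that $|x^{\mathsf T}(A-\tilde A)x|\le\delta s\|x\|^2\le\delta s^2$. $\square$

**Lemma 11.** *For every base $S$, some vector $d$ computed in Step 3 satisfies*
$$F_d(\mathbf 1_S)\ge f(\mathbf 1_S)-\frac1{s^2}\sum_{u,v\in S}A_{uv}^2-7\delta .$$

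**Proof.** Choose $(u_1,\dots,u_k)$ uniformly among the members of $\mathcal U$ that lie in $S^k$. We show that the inequality holds in expectation.

For $u\in S$ let $b(u)=s^{-1}\sum_{v\in S}(A_{vu}-A_{vu}^2)$. Then $b(u)\in[-\frac34,\frac14]$ and $\langle d,\mathbf 1_S\rangle/s=k^{-1}\sum_jb(u_j)$. Use Definition 7 with $g_j=2+b$ and all the other functions equal to $1$. This gives
$$2+\mathbb E\,b(u_j)\ge e^{-1/k}(2+\bar b)\ge2+\bar b-3/k.$$
Hence
$$\mathbb E\,\frac{\langle d,\mathbf 1_S\rangle}s\ge\frac1{s^2}\sum_{u,v\in S}\big(A_{uv}-A_{uv}^2\big)-3\delta. \tag{3}$$

Next we bound the penalty term. Put $a=A\mathbf 1_S/s$ and $z=d-a$, and fix $v\in V$. We have $e^{t-t^2}\le1+t$ for $|t|\le1/2$. Definition 7, with $g_j(u)=2(1+A_{vu})$ for every $j$, gives
$$\mathbb E\,e^{kd_v}\le\mathbb E\prod_{j=1}^k(1+A_{vu_j})\le e^{1/k}(1+a_v)^k\le e^{1+ka_v}.$$
Thus $\mathbb E\,e^{kz_v}\le e$. Since $t_+^2\le e^t$ for every real $t$,
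$$\mathbb E\,(z_v-\delta)_+^2\le k^{-2}e^{1-k\delta}\le\delta^2/D .$$
Moreover, $z_v=0$ unless $A_{vu}\ne0$ for some $u\in S$. There are at most $\min\{n,s\Delta\}=sD$ such vertices $v$. Therefore $\mathbb E\|(z-\delta\mathbf 1)_+\|^2\le\delta^2s$.

The vector $\tilde z=d-\tilde A\mathbf 1_S/s$ satisfies $\|\tilde z-z\|\le\delta\sqrt s$. Consequently
$$\mathbb E\|(\tilde z-\delta\mathbf 1)_+\|^2\le2\,\mathbb E\|(z-\delta\mathbf 1)_+\|^2+2\delta^2s\le4\delta^2s .$$
So the expected penalty in $F_d(\mathbf 1_S)$ is at most $4\delta$. Together with (3), this proves the lemma. $\square$

For Step 3 we use the method of Frank and Wolfe [16].

**Lemma 12.** *For each $d$ in Step 3, one can find in time $n\xi^{-O(1)}$ a point $x\in P$ with $F_d(x)\ge\max_PF_d-2\delta$, together with the value $F_d(x)$. The point is given as a convex combination of $\xi^{-O(1)}$ bases.*

**Proof.** Write $F=F_d$. Its gradient is $\nabla F(x)=c+p/s$, where
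$$p=d+\frac2{\delta s}\tilde A^{\mathsf T}\Big(d-\frac{\tilde Ax}s-\delta\mathbf 1\Big)_+ .$$
Both $F(x)$ and $p$ can be computed in time $O(qn)$. For $x\in P$ we have $|p_v|\le1+2q(q+1)/\xi$.

Round each $p_v$ down to a multiple $p'_v$ of $\delta$. For every $y\in P$, this lowers $\langle c+p/s,y\rangle$ by an amount between $0$ and $\delta$. The numbers $p'_v$ take only $\xi^{-O(1)}$ values, and the order of the $c_v$ is known. We can therefore sort $c+p'/s$ by merging $\xi^{-O(1)}$ sorted lists. The greedy algorithm then gives a base that maximizes $\langle\nabla F(x),\cdot\rangle$ over $P$ to within $\delta$. All this takes time $n\xi^{-O(1)}$.

For $x,y\in P$, the entries of $A(y-x)/s$ lie in $[-1,1]$, and $\|y-x\|\le\sqrt n$. Hence $\|\tilde A(y-x)/s\|\le2\sqrt n$. The inequality $(a+h)_+^2\le a_+^2+2a_+h+h^2$ now gives
$$F(x+t(y-x))\ge F(x)+t\langle\nabla F(x),y-x\rangle-\Gamma t^2,\qquad\Gamma=\frac{4n}{\delta s}. \tag{4}$$

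Let $x_0$ be the indicator vector of any base. Given $x_j$, let $y_j$ be the indicator vector of the base found above, and put $x_{j+1}=(1-t_j)x_j+t_jy_j$ with $t_j=2/(j+2)$. Let $h_j=\max_PF-F(x_j)-\delta$. By concavity, $\langle\nabla F(x_j),y_j-x_j\rangle\ge h_j$. So (4) yields
$$h_{j+1}\le(1-t_j)h_j+\Gamma t_j^2 .$$
Thus $h_1\le\Gamma$, and by induction $h_j\le4\Gamma/(j+2)$ for $j\ge1$. After $\lceil4\Gamma/\delta\rceil=\xi^{-O(1)}$ iterations we have $h_j\le\delta$. $\square$

For Step 4 we use swap rounding [11]. As in [5], we add a diagonal term that makes the objective convex along exchanges.

**Lemma 13.** *Given $x\in P$ as a convex combination of $J$ bases, one can find in time $O(Jn^2)$ a base $S^*$ with $f(\mathbf 1_{S^*})\ge f(x)-1/s$.*

**Proof.** Let $\phi(x)=f(x)+\|x\|^2/s^2$. For $u\ne v$, this function is convex in the direction $w=\mathbf 1_{\{u\}}-\mathbf 1_{\{v\}}$, because $A_{uu}+A_{vv}-2A_{uv}+2\ge0$.

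Take two distinct bases $B,B'$ in the combination, with coefficients $\beta,\beta'>0$. With $O(s)$ queries, find a symmetric exchange $u\in B\setminus B'$, $v\in B'\setminus B$. Replacing $B$ by $B-u+v$ moves $x$ to $x-\beta w$. Replacing $B'$ by $B'-v+u$ moves it to $x+\beta'w$. By convexity, one of these moves does not decrease $\phi$, and we make that move. It reduces $|B\setminus B'|$ by one and takes time $O(n)$ if we maintain $Ax$. After at most $s$ moves the two bases coincide, and we merge them.

After fewer than $J$ merges, a single base $S^*$ remains. It satisfies $f(\mathbf 1_{S^*})+1/s=\phi(\mathbf 1_{S^*})\ge\phi(x)\ge f(x)$. $\square$

**Proof of Proposition 9.** The losses in Lemmas 11, 12, 10 and 13 are $7\delta$, $2\delta$, $3\delta$ and $1/s<\delta$. Their sum is at most $13\delta$. Steps 1 and 4 take time $n^2\xi^{-O(1)}$. Step 3 handles $n(en/s)^{O(k)}$ tuples, each in time $O(nk)+n\xi^{-O(1)}$. Since $1/\xi\le kn/s\le(en/s)^k$, the total time is $n^2(en/s)^{O(k)}$. $\square$

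To deduce Theorem 1, we truncate the weights at a suitable level. The right level depends on $S$, but it can be found in a short list.

**Proof of Theorem 1.** Let $h=\lceil\eta^2s^2/8\rceil$. Using linear-time selection, find the entries in positions $h,2h,3h,\dots$ of the sorted list of all $\binom n2$ weights. There are at most $4n^2/(\eta s)^2$ such positions. For each positive entry $w$ so found, and each integer $0\le j\le\lceil\log_2(8/\eta^2)\rceil$, put $\tau=2^jw$ and apply Proposition 9 with
$$A_{uv}=\min\{\omega_{uv}/\tau,\,1/2\},\qquad c=0,\qquad\delta=\eta^2/104 .$$
Return the base of largest dispersion found, or any base if there were no calls. The numbers of selections and of calls are $(en/\eta s)^{O(1)}$, so the running time is as claimed.

Fix a base $S$ and put
$$\mu=\frac1{s^2}\sum_{u,v\in S}\omega_{uv}=\frac{2\operatorname{disp}(S)}{s^2},\qquad\sigma=\Big(\frac1{s^2}\sum_{u,v\in S}\omega_{uv}^2\Big)^{1/2}=\frac{\sqrt2\,\|\omega\|_S}s .$$
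It suffices to show that $2\operatorname{disp}(S^*)/s^2\ge\mu-\eta\sigma$. We may assume that $\mu>\eta\sigma$, and then $\sigma>0$.

Let $I=[\eta\sigma/4,\,4\sigma/\eta]$. The weights below $I$ contribute at most $\eta\sigma/4$ to $\mu$. The weights above $I$ contribute at most $\sigma^2/(4\sigma/\eta)=\eta\sigma/4$. So the weights in $I$ contribute at least $\eta\sigma/2$. By the Cauchy–Schwarz inequality, at least $\eta^2s^2/4$ ordered pairs in $S$ have weight in $I$, and hence at least $h$ unordered pairs do.

The weights in $I$ therefore fill at least $h$ consecutive positions of the sorted list, and some selected entry $w$ lies in $I$. This entry satisfies $w\le4\sigma/\eta$ and $8w/\eta^2\ge2\sigma/\eta$. So one of the values tried satisfies
$$2\sigma/\eta\le\tau\le4\sigma/\eta .$$

Let $B$ be the base found for this $\tau$. If $t\ge0$ and $a=\min\{t,1/2\}$, then $a-a^2\ge t-t^2$. Proposition 9 therefore gives
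$$\frac{2\operatorname{disp}(B)}{s^2}\ge\tau f(\mathbf 1_B)\ge\frac\tau{s^2}\sum_{u,v\in S}\big(A_{uv}-A_{uv}^2\big)-13\delta\tau\ge\mu-\frac{\sigma^2}\tau-13\delta\tau\ge\mu-\eta\sigma .$$
Since $\operatorname{disp}(S^*)\ge\operatorname{disp}(B)$, the theorem follows. $\square$

## 4. Metric weights

Let $\omega$ be a metric, and write $\omega(X,Y)=\sum_{u\in X,v\in Y}\omega_{uv}$. A few remote points can make $\|\omega\|_S$ large, so Theorem 1 does not apply directly. We move their contribution into the linear term $c$.

Take any base $B$, and choose $o\in B$ to minimize $\omega(\{o\},B)$. Put $r_v=\omega_{ov}$ and $r(T)=\sum_{v\in T}r_v$. Let $R$ be the maximum of $r(T)/s$ over all bases $T$, which the greedy algorithm computes. These steps take time $O(n^2)$. The next lemma uses the exchange argument from local search [2,6].

**Lemma 14.** $s^2R\le14\,\mathrm{OPT}$.

**Proof.** Let $S$ be an optimal base, $T$ any base, and $\pi:S\to T$ a bijective exchange. By optimality,
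$$\omega(\{\pi(u)\},S)-\omega_{u\pi(u)}\le\omega(\{u\},S)\qquad\text{for all }u\in S.$$
The triangle inequality gives $s\,\omega_{u\pi(u)}\le\omega(\{u\},S)+\omega(\{\pi(u)\},S)$. Combining the two and summing over $u$, we get
$$\omega(T,S)\le\frac{s+1}{s-1}\,\omega(S,S)\le6\,\mathrm{OPT}.$$
The same holds with $B$ in place of $T$. Averaging the triangle inequality over intermediate points in $S$ gives
$$\omega(B,T)\le\omega(B,S)+\omega(S,T)\le12\,\mathrm{OPT}.$$
By the choice of $o$, we have $s\,r(B)\le\omega(B,B)\le2\,\mathrm{OPT}$. Summing $r_v\le r_u+\omega_{uv}$ over $u\in B$ and $v\in T$ now gives $s\,r(T)\le14\,\mathrm{OPT}$. $\square$

**Proof of Theorem 3.** If $R=0$, every base has value $0$, so assume $R>0$. For all $u,v\in V$, including $u=v$, put $W_{uv}=r_u+r_v-\omega_{uv}$. The triangle inequality gives $0\le W_{uv}\le2\min\{r_u,r_v\}$, so $W_{uv}^2\le4r_ur_v$. Every base $T$ therefore satisfies
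$$\frac1{s^2}\sum_{u,v\in T}W_{uv}^2\le4R^2. \tag{5}$$
Also,
$$\mu(T):=\frac{2\operatorname{disp}(T)}{s^2}=\frac{2r(T)}s-\frac1{s^2}\sum_{u,v\in T}W_{uv}.$$

Put $\tau=84R/\varepsilon$, and apply Proposition 9 with $\Delta=n$ and
$$A_{uv}=-\min\{W_{uv}/\tau,\,1/2\},\qquad c_v=\frac{2r_v}{s\tau},\qquad\delta=\frac{\varepsilon^2}{16000}.$$
The running time is $n^2\exp(O(\varepsilon^{-2}L^2))$. Since $(t-\tau/2)_+\le t^2/(2\tau)$, inequality (5) shows that every base $T$ satisfies
$$\mu(T)\le\tau f(\mathbf 1_T)\le\mu(T)+\frac{2R^2}\tau,\qquad\frac1{s^2}\sum_{u,v\in T}A_{uv}^2\le\frac{4R^2}{\tau^2}.$$
Comparing the output $S^*$ with an optimal base $S$, we obtain
$$\mu(S^*)\ge\mu(S)-\frac{6R^2}\tau-13\delta\tau\ge\mu(S)-\frac{\varepsilon R}7 .$$
Thus $\operatorname{disp}(S^*)\ge\mathrm{OPT}-\varepsilon s^2R/14$, and Lemma 14 completes the proof. $\square$

## 5. Lower bounds

First, the factor $n^2$ in Theorem 1 is necessary for deterministic algorithms that query the weight matrix. Take the uniform matroid with $s\le n/2$, and let $\eta\le1/4$. Suppose that on the empty graph an algorithm reads at most $\frac12\binom{n-s}2$ pairs and returns $S^*$. Give weight $1$ to all unread pairs disjoint from $S^*$. The output is still $S^*$, and it has value $0$. By averaging, some $s$-set spans $m\ge\frac12\binom s2\ge s^2/8$ edges. Then $m-\eta s\sqrt m>0$, so (1) fails.

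To bound the exponent, we group the variables of a constraint system into blocks. This is a simple form of birthday repetition [1]; see [18] for recent work on the corresponding question for free games.

**Proof of Proposition 4.** By [23, Corollary 5.1], SH implies that there is a constant $\kappa_0>0$ with the following property. For no $\gamma'>0$ can one distinguish, in time $O(2^{m_0^{1-\gamma'}})$, satisfiable 3-CNF formulas with $m_0$ clauses from those in which every assignment violates at least $\kappa_0m_0$ clauses. By the linear-size reduction of [24], we may assume, after decreasing $\kappa_0$, that each variable occurs a bounded number of times.

Let $Q$ be the incidence graph of clauses and variables. It has $M=\Theta(m_0)$ nodes, $m=\Theta(M)$ edges and maximum degree $b=O(1)$. Give each node seven possible labels. They encode, with repetitions, the satisfying assignments of a clause or the truth values of a variable. Call an edge satisfied if the labels of its ends are consistent. For a constant $\kappa>0$, either some labeling satisfies all $m$ edges, or every labeling satisfies at most $(1-\kappa)m$.

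Put
$$\ell=\lfloor M^{1/(2+2t)}\rfloor\le\sqrt M,\qquad s=\lfloor M/\ell\rfloor+b^2(\ell+1)+1=\Theta(M/\ell).$$
Color the nodes of $Q$ one at a time with $s$ colors. For each node avoid

- the at most $\lfloor M/\ell\rfloor$ colors already used $\ell$ times;
- the at most $b^2$ colors used within distance two of the node;
- the at most $b^2\ell$ colors already joined by an edge to the color of one of its neighbors.

Some color is always available. The resulting classes are independent sets of size at most $\ell$, and any two are joined by at most one edge. Pad each class to size $\ell$ with isolated nodes.

The vertices of $G$ are the pairs consisting of a color class and a labeling of that class. Thus $n=s7^\ell$ and $L=\Theta(\ell)$. Two vertices are adjacent if their classes are joined by an edge of $Q$ and their labelings satisfy it. The bases of the partition matroid choose one vertex for each class. Every base $S$ is then a labeling of $Q$, the value $\operatorname{disp}(S)$ is the number of satisfied edges, and $\|\omega\|_S\le\sqrt m$.

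Choose a rational $\eta=\Theta(\ell/\sqrt M)$ with $\eta<1$ and $\eta s\sqrt m<\kappa m$. An output satisfying (1) distinguishes the two cases. Moreover,
$$1/\eta=\Theta(L^t),\qquad\eta^{-2}L^2=\Theta(M),\qquad n=2^{O(\sqrt M)}.$$
An algorithm with the stated running time would thus distinguish the two cases in time $2^{O(\sqrt M+M^{1-\gamma})}$, contradicting SH. $\square$
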